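\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\kk}{\mathbf k}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Two-sided convergence rates for shallow quadratic neural networks}
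\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frischauf, Scherzer and Shi showed that $N$ wavelets built from \emph{circular} neurons approximate every function of the coefficient space $\cL^1$ with $L^2$-error $O(N^{-1/2})$. We sharpen this upper bound to a characterization. For a class of activation functions containing the sigmoid, we prove a Bernstein inequality with the optimal exponent, in every dimension and for every separated set of centers and widths. It determines the functions approximated at any given rate $N^{-\alpha}$ in $L^p$, $1<p<\infty$. If the lattice of centers is fine enough, the $L^2$-rate $N^{-1/2}$ holds if and only if the function belongs to weak $\cL^1$, and $\cL^1$ is the Besov space $\dot B^{n/2}_{1,1}$. The proof uses the complex poles of the neurons.
\end{abstract}
\noindent\textbf{MSC:} 41A17, 41A27, 41A30, 42C40\\
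\textbf{Keywords:} Quadratic neural network; convergence rates; Bernstein inequality; inverse theorem

\section{Introduction}
Convergence rates for \emph{shallow neural networks} are usually derived from a summability condition on an expansion of the target function, see \cite{Bar93,BCDD08}. We consider quadratic networks on $\R^n$ which are generated by a \emph{circular} neuron and the associated wavelet,
\begin{equation}\label{eq:psi}
\varphi(x):=\sigma(r^2-|x|^2),\qquad \psi(x):=\varphi(x)-\tfrac12\varphi(x/\kappa),\qquad \kappa:=2^{1/n}.
\end{equation}
Here $\sigma$ is the \emph{activation function} and $r>0$. The \emph{circular wavelet system} with step $h>0$ is
\[
\cF_h:=\{2^{k/2}\psi(\kappa^k\cdot-hj):k\in\Z,\ j\in\Z^n\}.
\]
A combination of $N$ of its elements is a shallow network with at most $2N$ neurons. Let $E_N(f)$ be the error of best approximation of $f$ by such combinations, and let $\|f\|_{\cL^1}$ be the infimum of the $\ell^1$-norms of the coefficients over all expansions of $f$ in $\cF_h$. Building on \cite{SCC18,BCDD08}, Frischauf, Scherzer and Shi \cite[Section 4]{FSS21} obtained in $L^2$, for $h=1$ and up to the normalization of $\psi$,
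\begin{equation}\label{eq:old}
E_N(f)\le\|f\|_{\cL^1}(N+1)^{-1/2}.
\end{equation}
Their example of an activation function is the sigmoid. The estimate reappears in \cite{FSS24} and is extended to further activation functions in \cite{HLL25}. These works do not determine which functions have this rate. For smooth kernels with free centers and widths, upper bounds on Besov spaces are known from \cite{KP02,HR10}.

The converse direction requires a \emph{Bernstein inequality}. This is delicate for redundant systems, because terms with large coefficients can almost cancel. Such inequalities are known for systems generated by compactly supported refinable functions \cite{Jia93,BGN04}, for univariate rational functions \cite{Pek84}, for incoherent dictionaries with a loss in the exponent \cite{GN06}, and under a restricted isometry condition \cite{GN11}. They can be destroyed by arbitrarily small perturbations of a dictionary \cite{GN11}, and the isotropic inequality fails for multivariate Gaussian and rational kernels with free centers \cite{Fail26}. None of these results covers $\cF_h$ with the sigmoid.

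The results of this paper hold for the activation functions of Definition~\ref{de:type} and are the following:
\begin{itemize}
\item We prove a Bernstein inequality with the optimal exponent for all separated sets of centers and widths, in particular for every $\cF_h$ (Theorem~\ref{th:bern}). This is the main new ingredient.
\item We characterize approximation at the rate $N^{-\alpha}$ in $L^p$ for all $h>0$, $\alpha>0$ and $1<p<\infty$ (Theorem~\ref{th:main}). In $L^2$ and for sufficiently small $h$, the estimate \eqref{eq:old} improves to
\begin{equation}\label{eq:new}
\sup_{N\ge0}(N+1)^{1/2}E_N(f)\asymp\|f\|_{\cL^{1,\infty}},\qquad
\sum_{N\ge0}\frac{E_N(f)}{(N+1)^{1/2}}\asymp\|f\|_{\cL^1}\asymp\|f\|_{\dot B^{n/2}_{1,1}},
\end{equation}
where $\cL^{1,\infty}$ is defined by weak $\ell^1$ coefficients. A small step is equivalent to the step $1$ of \cite{FSS21} with a sigmoid of small slope (Remark~\ref{re:slope}).
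\item Every $\cF_h$ saturates: there is a finite rate which no nonzero entire function attains.
\end{itemize}
The upper bounds, and the passage from a Bernstein inequality to a characterization, follow known methods \cite{DL93,GN04,FJ90,KP02}. Fefferman \cite{Fef94} used poles to identify a finite network from its output. Here infinite networks, whose poles accumulate at real points, have to be treated. Our compactness arguments are in the spirit of Beurling's weak limits in sampling theory.

\section{Separated networks of circular neurons}
In this section we specify the activation functions and collect elementary estimates.

\begin{definition}[Logistic type]\label{de:type}
A function $\sigma:\R\to\R$ is of \emph{logistic type} if it has a meromorphic extension to $\C$ with the following properties:
\begin{enumerate}
\item It has poles, and all of them lie on the imaginary axis. The two poles $\pm\ii y_1$, $y_1>0$, nearest to $0$ are simple, with real or purely imaginary residues.
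\item For every $K>0$ there is $c>0$ with $|\sigma(t)|\le e^{-c|t|}$ for all large $t$ in the sector $|\Im t|\le-K\Re t$.
\end{enumerate}
\end{definition}

\begin{example}
The sigmoids $1/(1+e^{-\beta t})$, $\beta>0$, the SiLU function $t/(1+e^{-t})$ and $1/\cosh t$ are of logistic type.
\end{example}

From now on $\sigma$ is of logistic type. Then $\psi$ is a Schwartz function with Gaussian decay. We extend $\varphi$ to $\C^n$ by $\varphi(z)=\sigma(r^2-z\cdot z)$, where $z\cdot z=\sum z_i^2$. We put
\[
\zeta:=\sqrt{r^2+\ii y_1}\quad(0<\arg\zeta<\pi/4),\qquad y_0:=\Im\zeta.
\]
The poles of the univariate function $\sigma(r^2-z^2)$ lie on the hyperbola $(\Re z)^2-(\Im z)^2=r^2$. The lowest ones in the upper half-plane are $\zeta$ and $-\bar\zeta$. If $\chi$ is the residue at $\zeta$, then the residue at $-\bar\zeta$ is $-\bar\chi$. The number $(2\zeta\chi)^2$ is real and nonzero, while $\zeta^2$ is not real. Hence
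\begin{equation}\label{eq:indep}
\chi\text{ and }-\bar\chi\text{ are linearly independent over }\R.
\end{equation}

\begin{notation}[Centers and widths]
Points of $\HH:=\R^n\times(0,\infty)$ are written $\mu=(b_\mu,a_\mu)$. The boundary of $\HH$ is identified with $\R^n$, and $|\cdot|$ is the Euclidean norm. We set
\[
\theta_{\mu,p}(x):=a_\mu^{-n/p}\theta\Big(\frac{x-b_\mu}{a_\mu}\Big),\qquad
d(\mu,\nu):=1+\frac{|\mu-\nu|}{a_\mu},\qquad o:=(0,1),\qquad\br\mu:=d(o,\mu).
\]
Then $|\mu|\le\br\mu\asymp1+|\mu|$. From $a_\nu\le a_\mu+|\mu-\nu|$ we get
\begin{equation}\label{eq:d}
d(\mu,\lambda)\le d(\mu,\nu)d(\nu,\lambda),\qquad a_\mu d(\mu,\nu)\le2a_\nu d(\nu,\mu).
\end{equation}
The open balls of radius $t$ about $0$ in $\R^n$ and $\C^n$ are $B(t)$ and $B_\C(t)$, and $p'$ is the conjugate exponent of $p$.
\end{notation}

\begin{definition}[Separated sets]
A set $\Lambda\subset\HH$ is \emph{$\delta$-separated} if $|\mu-\nu|\ge\delta\max\{a_\mu,a_\nu\}$ for all distinct $\mu,\nu\in\Lambda$.
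\end{definition}

We have $\cF_h=\{\psi_{\lambda,2}:\lambda\in\Lambda_h\}$, where $\Lambda_h:=\{(h\kappa^{-k}j,\kappa^{-k}):k\in\Z,j\in\Z^n\}$ is separated with $\delta=\min\{h,1-1/\kappa\}$. We fix $\delta>0$. Constants may depend on $\sigma,r,n,\delta$ and on the exponents involved, but not on the separated set.

\begin{lemma}\label{le:sums}
Let $\Lambda$ be $\delta$-separated. Then
\begin{align}
\sum_{\mu\in\Lambda,\ a/2<a_\mu\le a}(1+|b_\mu-x|/t)^{-B}&\le C(t/a)^n&&(x\in\R^n,\ t\ge a,\ B>n),\label{eq:s0}\\
\sum_{\mu\in\Lambda}(a_\mu/a_\lambda)^Ad(\lambda,\mu)^{-B}&\le C&&(\lambda\in\HH,\ n<A<B),\label{eq:s1}\\
\sum_{\lambda\in\Lambda}(a_\mu/a_\lambda)^Ad(\lambda,\mu)^{-B}&\le C&&(\mu\in\HH,\ 0<A<B-n).\label{eq:s2}
\end{align}
If $\Lambda$ has $N$ elements, $1<p<\infty$ and $|\theta(x)|\le(1+|x|)^{-n-1}$, then
\begin{equation}\label{eq:s3}
\Big\|\sum_{\lambda\in\Lambda}|\theta_{\lambda,p}|\Big\|_{L^p}\le CN^{1/p}.
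\end{equation}
\end{lemma}
\begin{proof}
A box $Q\times(a/2,a]$, with $Q$ a cube of side $a$, contains at most $C$ points of $\Lambda$. This gives \eqref{eq:s0}. In \eqref{eq:s1} we may take $\lambda=o$. The widths in $(a/2,a]$ contribute at most $Ca^{A-n}$ if $a\le1$ and $Ca^{A-B}$ if $a\ge1$, and we sum over dyadic $a$. By \eqref{eq:d}, \eqref{eq:s2} follows from \eqref{eq:s1} with $B-A$ in place of $A$.

For \eqref{eq:s3} we may take $\theta(x)=(1+|x|)^{-n-1}$. Fix $x$ and let $S=\sum_\lambda\theta_{\lambda,1}(x)$. The terms $\theta_{\lambda,p}(x)$ with $a_\lambda^n\le1/S$ sum to at most $S^{-1/p'}S=S^{1/p}$. By \eqref{eq:s0} the others sum to at most $CS^{1/p}$. Finally $\int S\,dx\le CN$.
\end{proof}

\begin{lemma}\label{le:far}
There is $c_0\in(0,1]$ such that, for all $\mu\in\HH$, both neurons in
\[
\psi_{\mu,1}=\varphi_{\mu,1}-\varphi_{(b_\mu,\kappa a_\mu),1}
\]
are holomorphic on $B_\C(c_0|\mu|)$ and bounded there by $Ca_\mu^{n+1}|\mu|^{-2n-1}$.
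\end{lemma}
\begin{proof}
By scaling let $|\mu|=1$. For $|z|\le c_0$ the number $w=(z-b_\mu)\cdot(z-b_\mu)$ is within $3c_0$ of $|b_\mu|^2$. Let $c_0\le1/12$. If $a_\mu$ is below a small constant, then $\Re w\ge1/2$ and $|w|\le2$, so both neurons are $O(a_\mu^{-n}e^{-c/a_\mu^2})$. For the other $\mu$ and small $c_0$, the arguments of $\sigma$ stay in a fixed compact subset of the strip $|\Im t|\le y_1/2$.
\end{proof}

\section{A uniqueness theorem for infinite networks}
In this section we show that a sufficiently sparse infinite network cannot have arbitrarily narrow neurons near a point where its output is analytic.

\begin{definition}[Configuration]
A \emph{configuration} is a function $m:\HH\to\R$ with bounded, $\delta$-separated support and $\sum_\mu|m_\mu|<\infty$. Its \emph{output} is
\[
g_m:=\sum_\mu m_\mu\psi_{\mu,1}\in L^1(\R^n).
\]
Analyticity of $g_m$ is understood after modification on a null set. If $m_\lambda\ne0$, the configuration \emph{rescaled at $\lambda$} has the value $m_\mu/m_\lambda$ at $((b_\mu-b_\lambda)/a_\lambda,a_\mu/a_\lambda)$. Its value at $o$ is $1$, and its output is $a_\lambda^ng_m(b_\lambda+a_\lambda\cdot)/m_\lambda$.
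\end{definition}

Translations and dilations preserve $d$ and separation. The support of a configuration can accumulate only at points of $\R^n$. By Lemma~\ref{le:far}, the terms with $|\mu-x|\ge t$ have a holomorphic sum on $x+B_\C(c_0t)$, for every $x\in\R^n$.

\subsection{Rapidly decaying coefficients}
For $\varrho\ge1/2$ define the cap
\[
\cK(\varrho):=\{z\in\C:\Im z\ge0,\ |z-\bar\zeta|\le2y_0\varrho\}.
\]
Let $\Gamma(\varrho)$ be the real line with the base of this cap replaced by its arc. Let $e_1$ be the first unit vector.

\begin{lemma}\label{le:key}
There are $\eta_0\in(0,1/2]$, an integer $s_0\ge2n+9$ and $C$ such that the following holds for all integers $s\ge s_0$ and all $\varrho\ge1$. Let $m$ be a configuration with
\begin{equation}\label{eq:keyhyp}
m_o=1,\qquad|m_\mu|\le4a_\mu^{2n+1}\br\mu(a_\mu+\eta_0|b_\mu|)^s\quad\text{for all }\mu.
\end{equation}
If $F(x):=g_m(xe_1)$ extends holomorphically to a disc about $0$ containing $\cK(\varrho)$, then
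\[
1\le Cs\varrho^{3-2s}\sup_{\Gamma(\varrho)}|F|.
\]
\end{lemma}
\begin{proof}
All constants in this proof are independent of $s$. Put $F_\mu(z):=\psi((ze_1-b_\mu)/a_\mu)$. Then $F=\sum m_\mu a_\mu^{-n}F_\mu$, and the series converges uniformly on $\R$ by \eqref{eq:keyhyp} and \eqref{eq:s1}, because the support is bounded.
\begin{itemize}
\item\textbf{Location of the poles.}
Write $\mu=(b,a)$ and $b=(b_1,b')$. The poles of the first neuron of $F_\mu$ satisfy
\[
(z-b_1)^2=a^2(r^2+\ii y)-|b'|^2\quad\text{with }y\in\R,\ |y|\ge y_1.
\]
Since $2(\Im\sqrt w)^2=|w|-\Re w$, those in the upper half-plane have $\Im z\ge ay_0$. Equality requires $b'=0$ and $z-b_1\in\{a\zeta,-a\bar\zeta\}$. The poles of the second neuron have $\Im z\ge\kappa ay_0$. For $a\ge1/4$, points of $\cK(\sqrt a)$ satisfy
\[
\Im z\le(2\sqrt a-1)y_0\le ay_0,
\]
with equality throughout only if $a=1$ and $z=\zeta$. Thus neither neuron has a pole in $\cK(\max\{1/2,\sqrt a\})$, unless $\mu$ is $o$ or $o':=(2\Re\zeta\,e_1,1)$. In these two cases the only pole in the cap is $\zeta$, with residue $\chi$ and $-\bar\chi$, respectively.

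\item\textbf{Choice of contours.}
Fix $\varrho_1>1$ such that $\cK(\varrho_1)$ contains no further pole of the neurons of $F_o$ and $F_{o'}$. Call $\mu$ \emph{exceptional} if its distance to $o$ or $o'$ is less than $\epsilon$. We choose $\epsilon<\varrho_1^2-1$ so small that each of these two balls contains at most one point of any $\delta$-separated set. For small $\epsilon$ and exceptional $\mu$, the function $F_\mu$ is uniformly bounded on $\Gamma(\varrho_1)$ and has exactly one pole in $\cK(\varrho_1)$. This pole is simple and close to $\zeta$. If $\mu$ is near $o'$, its residue $\chi'$ is close to $-\bar\chi$. By \eqref{eq:indep} we can therefore arrange that
\begin{equation}\label{eq:res}
|\chi+x\chi'|\ge c_1>0\quad\text{for all }x\in\R.
\end{equation}

We now define radii $\varrho_\mu$. For exceptional $\mu$ let $\varrho_\mu=\varrho_1$. For large $|\mu|$ let $\varrho_\mu=c_0|\mu|/(4y_0)$, so that Lemma~\ref{le:far} applies on the cap. For the other $\mu$ with $a_\mu<1/8$ let $\varrho_\mu=1/2$. The remaining $\mu$ lie in a compact subset of $\HH\setminus\{o,o'\}$. For them let $\varrho_\mu=(1+\epsilon')\max\{1/2,\sqrt{a_\mu}\}$, where by compactness $\epsilon'>0$ can be chosen so that the caps keep a positive distance from the poles.

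In all cases $|F_\mu|\le C$ on $\Gamma(\varrho_\mu)$ and $\varrho_\mu\le C\br\mu$. Only for exceptional $\mu$ does $\cK(\varrho_\mu)$ contain a pole of $F_\mu$. For small $\eta_0$ there is $\vartheta<1$ with
\begin{equation}\label{eq:gain}
(a_\mu+\eta_0|b_\mu|)\varrho_\mu^{-2}\le\min\{\vartheta,C\br\mu^{-1}\}\quad\text{for all }\mu\in\HH.
\end{equation}

\item\textbf{The test function.}
Let
\[
\theta(z):=\big(1+t(z-\zeta)\big)\Big(\frac{\zeta-\bar\zeta}{z-\bar\zeta}\Big)^{2s}.
\]
The support of $m$ contains at most one exceptional point $\mu'\ne o$. Let $z'$ be the pole of $F_{\mu'}$ near $\zeta$. If there is no such point, or if $z'=\zeta$, we take $t=0$. Otherwise we take
\[
t=\frac{e^{-2\ii s\phi}-1}{z'-\zeta},\qquad\phi=\arg\frac{\zeta-\bar\zeta}{z'-\bar\zeta}=O(|z'-\zeta|).
\]
Then $|t|\le Cs$, $\theta(\zeta)=1$, and $\theta(z')$ is real. On $\Gamma(\varrho)$ we have $|z-\bar\zeta|\ge2y_0\varrho$, and therefore $|\theta(z)|\le Cs\varrho^{3-2s}|z-\bar\zeta|^{-2}$. Hence
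\begin{equation}\label{eq:theta}
\int_{\Gamma(\varrho)}|\theta|\,|dz|\le Cs\varrho^{3-2s}\quad\text{for all }\varrho\ge1/2.
\end{equation}

\item\textbf{Evaluation.}
We move the contour of $\int_\R F_\mu\theta$ to $\Gamma(\varrho_\mu)$. By \eqref{eq:res}, the residues contribute at least $2\pi c_1$ in modulus to $\int_\R F\theta$. By \eqref{eq:keyhyp}, \eqref{eq:gain}, \eqref{eq:theta} and \eqref{eq:s1}, the shifted integrals contribute at most
\[
Cs\sum_{m_\mu\ne0}a_\mu^{n+1}\br\mu^4\min\{\vartheta,C\br\mu^{-1}\}^s
\le Cs\vartheta^{s-n-6}\sum_{m_\mu\ne0}a_\mu^{n+1}\br\mu^{-n-2}\le Cs\vartheta^s.
\]
Thus $|\int_\R F\theta|\ge c_1$ if $s_0$ is large. Finally $\int_\R F\theta=\int_{\Gamma(\varrho)}F\theta$, and \eqref{eq:theta} gives the assertion.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{pr:decay}
Let $s_*:=s_0+2n+1$, and let $m$ be a configuration. Suppose that $g_m$ is analytic near $x\in\R^n$ and that $|m_\mu|=O(a_\mu^{s_*})$ for $\mu$ near $x$. Then the support of $m$ does not accumulate at $x$.
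\end{proposition}
\begin{proof}
We discard the terms outside a neighborhood of $x$, whose sum is analytic near $x$. After a translation and a dilation we may then assume that $x=0$, that $|m_\mu|=O(a_\mu^{s_*})$ everywhere, and that $g_m$ is holomorphic on $B_\C(2)$ and bounded by some $G$ on $B_\C(2)\cup\R^n$. Choose $\eta\in(0,\eta_0]$ with $\cK(a^{-3/4})\subset\{|z|<1/a\}$ for all $a\le\eta$. Put
\[
v_\mu:=|m_\mu|a_\mu^{-2n-1},\qquad\omega_\mu:=\max\{1,\eta(1-|b_\mu|)/a_\mu\},\qquad X_s:=\sup_\mu v_\mu\omega_\mu^s.
\]
By assumption $X_{s_0}<\infty$.

Suppose that $X_s<\infty$ for some integer $s\ge s_0$. For $T\ge1$ the number $Y:=\sup_\mu v_\mu\omega_\mu^s\min\{\omega_\mu,T\}$ is finite. Assume that $Y>2X_0$, and choose $\lambda$ at which the expression under the supremum exceeds $Y/2$. Then $\omega_\lambda>1$, so $|b_\lambda|<1$ and $a_\lambda<\eta$. Moreover $a_\lambda\omega_\lambda\le a_\mu\omega_\mu+\eta|b_\mu-b_\lambda|$. This and the choice of $\lambda$ give
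\[
\frac{\omega_\lambda}{\omega_\mu}\le\frac{a_\mu+\eta|b_\mu-b_\lambda|}{a_\lambda},\qquad
v_\mu\le2v_\lambda\Big(\frac{\omega_\lambda}{\omega_\mu}\Big)^s\max\Big\{1,\frac{\omega_\lambda}{\omega_\mu}\Big\}.
\]
Hence the configuration rescaled at $\lambda$ satisfies \eqref{eq:keyhyp}. Its output is holomorphic on $B_\C(1/a_\lambda)$, and it is bounded there and on $\R^n$ by $Ga_\lambda^n/|m_\lambda|$. Lemma~\ref{le:key} with $\varrho=a_\lambda^{-3/4}$ gives $|m_\lambda|\le CGs\,a_\lambda^{n+3(2s-3)/4}$. Since $\omega_\lambda\le\eta/a_\lambda$, $\eta\le1/2$ and $s\ge2n+9$, we obtain
\[
Y\le2v_\lambda\omega_\lambda^{s+1}\le CGs\,\eta^{s+1}a_\lambda^{s/2-n-17/4}\le CG.
\]

Letting $T\to\infty$ shows that $X_{s+1}\le\max\{2X_0,CG\}$, with $C$ independent of $s$. By induction the sequence $(X_s)$ is bounded. Therefore $m_\mu=0$ whenever $\omega_\mu>1$, which is the case for all $\mu$ near $0$.
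\end{proof}

\subsection{One accumulation point}
We fix the radii
\[
D:=1+4|\zeta|/c_0,\qquad R:=2D/c_0.
\]

\begin{lemma}\label{le:one}
Let $m$ be a configuration such that $g_m|_{B(D)}$ extends holomorphically to $B_\C(D)$. If the support of $m$ has at most one accumulation point in $B(D)$, then $m_o=0$.
\end{lemma}
\begin{proof}
Let $x_*$ be the accumulation point, or $x_*=0$ if there is none. Let $e$ be a unit vector with $e\cdot x_*\le0$, and let
\[
\Omega:=\{z\in\C:|z|<2|\zeta|,\ |\Im z|<\Re z\}.
\]
On $\Omega$ we have $\Re[(ze-x_*)\cdot(ze-x_*)]>0$. Fix a compact subset of $\Omega$. For $\mu$ close to $x_*$, both neurons of $\psi_{\mu,1}(ze)$ are $O(a_\mu^{-n}e^{-c/a_\mu^2})$ on it, by Definition~\ref{de:type}. The terms with $|\mu|\ge D/2$ are controlled by Lemma~\ref{le:far}, and only finitely many other terms remain. So $\sum m_\mu\psi_{\mu,1}(ze)$ is meromorphic on $\Omega$, and only finitely many of its neurons have poles in a given compact set.

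For the same reasons the series $g_m$ converges locally uniformly on $B(2|\zeta|)\setminus\{x_*\}$. It therefore agrees with the holomorphic extension at every point $ze$ with $z\in\Omega\cap\R$. By the identity theorem all poles in $\Omega$ cancel.

The total coefficient of the neuron $\varphi_{(b,a),1}$ is $m_{(b,a)}-m_{(b,a/\kappa)}$. We show that it vanishes for $(b,a)=(0,\kappa^{-k})$, $k\ge0$. Then $m_{(0,\kappa^{-k})}=m_o$ for all $k\ge0$, and summability gives $m_o=0$. The neuron in question has a pole at $z_k:=\kappa^{-k}\zeta\in\Omega$.
\begin{itemize}
\item\textbf{The case $n\ge2$.} A neuron with $b\ne0$ has a pole at $z_k$ only for countably many values of $e\cdot b$. We choose $e$ outside the resulting null set of directions. A neuron with $b=0$ has a pole at $z_k$ only if $\Re z_k^2=a^2r^2$, that is, $a=\kappa^{-k}$. So no other neuron can cancel the pole.
\item\textbf{The case $n=1$.} Let $\Delta\subset\Omega$ be the closed triangle with vertices $z_k$ and $\Re z_k\pm\Im z_k$. Suppose that some neuron with nonzero total coefficient has a pole in $\Delta$, and let $z$ be a lowest such pole. The poles of a neuron lie on two hyperbola branches with slopes of modulus greater than $1$. Thus, together with any pole, $\Delta$ contains the lowest pole on the same branch in the upper half-plane. Every neuron with nonzero coefficient and a pole at $z$ therefore satisfies $z=b+a\zeta$ or $z=b-a\bar\zeta$. Each of these equations determines $(b,a)$, and the residues are $\chi$ and $-\bar\chi$. By \eqref{eq:indep} they cannot cancel, a contradiction.\qedhere
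\end{itemize}
\end{proof}

\subsection{Sparse coefficients}
We fix a dense sequence $(\theta_j)$ in $C_c^\infty(B(D))$.

\begin{lemma}[Compactness]\label{le:comp}
Let $K,\beta>0$ and $M\in\N$. Let $m^i$ be configurations with $m^i_o=1$ and
\[
|m^i_\mu|\le K\br\mu^M,\qquad\sum_{|\mu|\le R}|m^i_\mu|a_\mu^{-\beta}\le K,\qquad
\lim_{i\to\infty}\br{\partial^\kk g_{m^i},\theta_j}=0\quad(j\in\N,\ |\kk|=M).
\]
Then there is a configuration $m$ with $m_o=1$ such that $g_m|_{B(D)}$ extends holomorphically to $B_\C(D)$. Along a subsequence, every $\mu$ in its support is a limit of points $\mu_i$ with $|\mu_i|\le R$ and $m^i_{\mu_i}\to m_\mu$.
\end{lemma}
\begin{proof}
Each compact subset of $\HH$ contains a bounded number of support points. By a diagonal argument, a subsequence of the discrete measures given by $m^i$ on $\{|\mu|\le R\}$ converges vaguely on $\HH$. By separation the limit is a configuration $m$ with $m_o=1$ and the last stated property. The terms with $a_\mu<\epsilon$ have total mass at most $K\epsilon^\beta$, and $\mu\mapsto\psi_{\mu,1}\in L^1$ is bounded and continuous. Hence the sums over $|\mu|\le R$ converge to $g_m$ in $L^1$.

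For $|\mu|>R$, Lemma~\ref{le:far} and Cauchy's estimates bound the derivatives of order $M$ of $\psi_{\mu,1}$ on $B_\C(D)$ by $Ca_\mu^{n+1}\br\mu^{-2n-1-M}$. By \eqref{eq:s1}, the sums over $|\mu|>R$ have uniformly bounded derivatives of order $M$ there. We subtract their Taylor polynomials of degree $M-1$ at $0$. By Montel's theorem a subsequence then converges to a holomorphic function $u$ on $B_\C(D)$. All distributional derivatives of order $M$ of $g_m+u$ vanish on $B(D)$, so $g_m+u$ is a polynomial there.
\end{proof}

\begin{theorem}[Uniqueness]\label{th:unique}
For every $\gamma\in(0,n]$ there is $\tau_0\in(0,1]$ with the following property. Let $m$ be a configuration with $\sum_\mu(|m_\mu|a_\mu^{-\gamma})^{\tau_0}<\infty$. Then its support does not accumulate at any point near which $g_m$ is analytic. In particular, if $g_m|_{B(D)}$ extends holomorphically to $B_\C(D)$, then $m_o=0$.
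\end{theorem}
\begin{proof}
The second assertion follows from the first and Lemma~\ref{le:one}. Suppose that the first fails for every exponent $\tau\in(0,1]$. Fix $\tau$ and a counterexample $m$, whose support accumulates at a point $x$ near which $g_m$ is analytic. Put $v_\mu:=|m_\mu|a_\mu^{-\gamma}$, so that $v\in\ell^\tau$, and let
\[
s:=s_*,\qquad M:=s+n,\qquad R_1:=2R+2.
\]
The constants $C$ and $c$ below depend neither on $\tau$ nor on $m$.
\begin{itemize}
\item\textbf{Peaks.}
Call a support point $\lambda$ a \emph{peak} if $v_\nu\le d(\lambda,\nu)^sv_\lambda$ for all $\nu$. For a support point $\mu$, the function $\nu\mapsto v_\nu d(\mu,\nu)^{-s}$ attains its maximum because $v\in\ell^\tau$. (This maximum is a Peetre-type maximal function, cf.\ \cite{FJ90}.) By \eqref{eq:d} a maximizer is a peak. So for every $\mu$ there is a peak $\nu$ with
\begin{equation}\label{eq:dom}
v_\mu\le v_\nu\Big(\frac{a_\mu}{a_\mu+|\mu-\nu|}\Big)^s.
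\end{equation}
If the peaks did not accumulate at $x$, this would give $|m_\mu|=O(a_\mu^s)$ near $x$, contrary to Proposition~\ref{pr:decay}. Thus they accumulate at $x$.

\item\textbf{Terminal peaks.}
Let $B_\lambda\subset\R^{n+1}$ be the closed ball about $\lambda$ of radius $2R_1a_\lambda$. An \emph{offspring} of a peak $\lambda$ is a finite set of peaks $\nu$ with
\[
|\nu-\lambda|\le R_1a_\lambda,\qquad a_\nu\le a_\lambda/2,
\]
whose balls $B_\nu$ are pairwise disjoint. These balls lie in $B_\lambda$. Call $\lambda$ \emph{terminal} if $\sum v_\nu^\tau\le v_\lambda^\tau$ for every offspring.

For every peak $\lambda_0$, the ball $B_{\lambda_0}$ contains a terminal peak. Otherwise we repeatedly replace each peak by an offspring which violates the inequality. After $k$ steps we have distinct points of width at most $2^{-k}a_{\lambda_0}$ with $\sum v_\nu^\tau\ge v_{\lambda_0}^\tau$. For large $k$ this contradicts $v\in\ell^\tau$. So the terminal peaks accumulate at $x$.

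Comparison with one fixed support point shows that $v_\lambda/a_\lambda^s$ is bounded below on the set of peaks. If we rescale at a peak $\lambda$ close to $x$, the derivatives of order $M$ of the output are therefore $O(a_\lambda^{n+M-s-\gamma})=O(a_\lambda^n)$ on $B(D)$. We rescale at a terminal peak sufficiently close to $x$ and keep the notation $m,v$. Now $o$ is a terminal peak, and
\begin{equation}\label{eq:norm}
m_o=1,\qquad v_\mu\le\br\mu^s,\qquad|m_\mu|\le\br\mu^M,\qquad\sup_{B(D)}|\partial^\kk g_m|\le\tau\quad(|\kk|=M).
\end{equation}
Let $P$ be the set of peaks with $|\nu-o|\le R_1$ and $a_\nu\le1/2$. Each of them alone is an offspring of $o$, so $v_\nu\le1$ on $P$. For $|\mu|\le R$ and a peak $\nu\notin P$ we have $a_\mu+|\mu-\nu|\ge c\br\nu$. Indeed, either $|\nu-o|>R_1$ and $|\mu-\nu|\ge|\nu-o|/2$, or $\br\nu\le1+R_1$ and $a_\nu>1/2$. Thus \eqref{eq:dom} and \eqref{eq:norm} give
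\begin{equation}\label{eq:dom2}
v_\mu\le Ca_\mu^s+\sup_{\nu\in P}v_\nu\Big(\frac{a_\mu}{a_\mu+|\mu-\nu|}\Big)^s\qquad(|\mu|\le R).
\end{equation}

\item\textbf{A bound on each scale.}
Fix $k\ge1$. Cover $P$ by the boxes $Q\times(2^{-j-1},2^{-j}]$ for $1\le j<k$ and $Q\times(0,2^{-j}]$ for $j=k$, where $Q$ is a dyadic cube of side $2^{-j}$ with center $x_Q$. In each box that meets $P$ choose a point of $P$ with the largest value of $v$, and call this value $v_Q$. For fixed $j$, the cubes split into $C$ classes with mutual distances greater than $4R_12^{-j}$ within each class. The chosen points of one class form an offspring of $o$. Hence, for each $j$,
\[
\sum_Qv_Q\le\sum_Qv_Q^\tau\le C.
\]
If $2^{-k-1}<a_\mu\le2^{-k}$ and $\nu$ lies in the box over $Q$, then $a_\mu+|\mu-\nu|\ge c(2^{-j}+|b_\mu-x_Q|)$. By \eqref{eq:dom2} and \eqref{eq:s0},
\[
\sum_{|\mu|\le R,\ 2^{-k-1}<a_\mu\le2^{-k}}v_\mu\le C+C\sum_{j=1}^k2^{(j-k)(s-n)}\le C.
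\]
The boundedly many points with $a_\mu>1/2$ are covered by \eqref{eq:norm}. Summing over $k$ with the weights $2^{-k\gamma/2}$ gives
\begin{equation}\label{eq:tight}
\sum_{|\mu|\le R}|m_\mu|a_\mu^{-\gamma/2}\le C.
\end{equation}

\item\textbf{Concentration at one point.}
Consider the finitely many $\nu\in P$ with $v_\nu>2^{-1/\tau}$. Since $o$ is terminal, no two of them form an offspring, so their balls intersect pairwise. Let $x_*$ be the center $b_\nu$ of one with the smallest width, or $x_*=0$ if there is none. Then $|x_*|\le R_1$, and each of these peaks satisfies $|\nu-x_*|\le(4R_1+1)a_\nu$. Consequently $|\mu-x_*|\le C(a_\mu+|\mu-\nu|)$ for all $\mu$, and \eqref{eq:dom2} yields
\begin{equation}\label{eq:tip}
v_\mu\le2^{-1/\tau}+C\Big(\frac{a_\mu}{|\mu-x_*|}\Big)^s\qquad(|\mu|\le R).
\end{equation}

\item\textbf{The limit $\tau\to0$.}
We carry out this construction for a sequence $\tau\to0$, along which we may assume that the points $x_*$ converge to some $x_\infty$. By \eqref{eq:norm} and \eqref{eq:tight}, Lemma~\ref{le:comp} applies. It gives a configuration $m$ with $m_o=1$ whose output extends holomorphically to $B_\C(D)$. By \eqref{eq:tip},
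\[
|m_\mu|\le Ca_\mu^{s+\gamma}|\mu-x_\infty|^{-s}.
\]
By Proposition~\ref{pr:decay}, $x_\infty$ is the only possible accumulation point of its support in $B(D)$. Lemma~\ref{le:one} gives $m_o=0$, a contradiction.\qedhere
\end{itemize}
\end{proof}

\section{Bernstein inequality for circular wavelets}
From now on $1<p<\infty$, and $\tau_0=\tau_0(\sigma,r,n,\delta,p)$ is the exponent of Theorem~\ref{th:unique} for $\gamma:=n/(2p')$.

\begin{theorem}[Bernstein inequality]\label{th:bern}
Let $\sigma$ be of logistic type and $0<\tau\le\tau_0$. There is a constant $C$ such that, for every $\delta$-separated set $\Lambda$ with $N$ elements and all real coefficients $c_\lambda$,
\begin{equation}\label{eq:bern}
\Big(\sum_{\lambda\in\Lambda}|c_\lambda|^\tau\Big)^{1/\tau}\le CN^{1/\tau-1/p}\Big\|\sum_{\lambda\in\Lambda}c_\lambda\psi_{\lambda,p}\Big\|_{L^p}.
\end{equation}
The exponent of $N$ cannot be lowered.
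\end{theorem}
\begin{proof}
The function $f:=\sum c_\lambda\psi_{\lambda,p}$ is the output of the configuration $(c_\lambda a_\lambda^{2\gamma})$. Put
\[
H(\lambda,\mu):=(a_\mu/a_\lambda)^{\gamma\tau}d(\lambda,\mu)^{-2n}.
\]
By \eqref{eq:s2} there is $K$, independent of $\Lambda$, with $\sum_{\lambda\in\Lambda}H(\lambda,\mu)\le K/2$. Call $\lambda$ \emph{good} if $c_\lambda\ne0$ and $\sum_\mu H(\lambda,\mu)|c_\mu|^\tau\le K|c_\lambda|^\tau$. Summing the opposite inequality shows that the other indices carry at most half of $\sum|c_\lambda|^\tau$.

Rescaling at a good index gives a configuration $m$ with
\begin{equation}\label{eq:class}
m_o=1,\qquad\sum_\mu(|m_\mu|a_\mu^{-\gamma})^\tau\br\mu^{-2n}\le K.
\end{equation}
Fix an integer $M\ge\gamma+2n/\tau$. We claim that there is $J\in\N$ such that all configurations with \eqref{eq:class} satisfy
\begin{equation}\label{eq:test}
\max_{j\le J,\ |\kk|=M}|\br{g_m,\partial^\kk\theta_j}|\ge1/J.
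\end{equation}
Otherwise choose a counterexample for every $J$. Since $\tau\le1$, this sequence satisfies the hypotheses of Lemma~\ref{le:comp} with $\beta=\gamma$. The limit has $m_o=1$, and its output extends holomorphically to $B_\C(D)$. By Fatou's lemma $(m_\mu a_\mu^{-\gamma})\in\ell^\tau\subseteq\ell^{\tau_0}$. This contradicts Theorem~\ref{th:unique}.

Let $\Theta$ be the finite set of test functions in \eqref{eq:test}. Undoing the rescaling gives
\[
|c_\lambda|\le J\sum_{\theta\in\Theta}|\br{f,\theta_{\lambda,p'}}|\quad\text{for all good }\lambda.
\]
By H\"older's inequality and \eqref{eq:s3} for the exponent $p'$, the sum of $|c_\lambda|$ over the good indices is at most $CN^{1/p'}\|f\|_{L^p}$. Therefore
\[
\|c\|_{\ell^\tau}\le2^{1/\tau}N^{1/\tau-1}\sum_{\lambda\text{ good}}|c_\lambda|\le CN^{1/\tau-1/p}\|f\|_{L^p}.
\]
The choice $c_\lambda=1$ and \eqref{eq:s3} show that the exponent is optimal.
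\end{proof}

\begin{remark}
For $p=2$, the theorem bounds the smallest eigenvalue of the Gram matrix of any $N$ elements of $\cF_h$ from below by a constant times $N^{1-2/\tau_0}$, regardless of how many scales occur.
\end{remark}

\section{Characterization of the convergence rates}
We return to the lattice $\Lambda_h$, so that $\tau_0$ depends on $h$. The tools from the literature used in this section are collected in Appendix~\ref{sec:app}.

\begin{definition}[Approximation and coefficient spaces]
Let $\alpha>0$, $0<q\le\infty$ and $1/\tau=\alpha+1/p$. For a sequence $c$ with decreasing rearrangement $(c_N^*)_{N\ge1}$ of its moduli, the Lorentz quasi-norm is $\|c\|_{\tau,q}:=\|(N^{1/\tau-1/q}c_N^*)\|_{\ell^q}$. Write $Tc:=\sum_{\lambda\in\Lambda_h}c_\lambda\psi_{\lambda,p}$, and let $Wf$ be the sequence of coefficients of $f$ in the $L^p$-normalized Meyer wavelet basis. For real $f\in L^p(\R^n)$ put
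\begin{gather*}
E_N(f):=\inf\{\|f-Tc\|_{L^p}:c\text{ has at most }N\text{ nonzero entries}\},\\
\|f\|_{\cA^\alpha_q}:=\big\|\big((N+1)^{\alpha-1/q}E_N(f)\big)_{N\ge0}\big\|_{\ell^q},\\
\|f\|_{\cL^{\tau,q}}:=\inf\{\|c\|_{\tau,q}:f=Tc\},\qquad\|f\|_{\cB^{\tau,q}}:=\|Wf\|_{\tau,q}.
\end{gather*}
Each space consists of the $f\in L^p$ with finite quasi-norm, and $\cL^\tau:=\cL^{\tau,\tau}$.
\end{definition}

Thus $\cA^\alpha_\infty$ is the set of all functions with $E_N(f)=O(N^{-\alpha})$. The spaces $\cB^{\tau,q}$ do not depend on $\sigma$, $r$ or $h$, and $\cB^{\tau,\tau}$ is the Besov space $\dot B^{n\alpha}_{\tau,\tau}$, realized in $L^p$ (see \cite{FJ90,DeV98}).

\begin{theorem}[Two-sided convergence rates]\label{th:main}
Let $\sigma$ be of logistic type, $r>0$, $n\ge1$, $1<p<\infty$, $\alpha>0$, $0<q\le\infty$ and $1/\tau=\alpha+1/p$. The following hold with continuous embeddings and equivalent quasi-norms.
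\begin{enumerate}
\item[(i)] For every $h>0$ we have $\cL^{\tau,q}\subseteq\cA^\alpha_q\subseteq\cB^{\tau,q}$.
\item[(ii)] For every $h>0$ and $0<\rho<\min\{\tau,\tau_0\}$, the space $\cA^\alpha_q$ is the real interpolation space $(L^p,\cL^\rho)_{\alpha/\beta,q}$, where $\beta=1/\rho-1/p$.
\item[(iii)] For every $h>0$, if $\tau<\tau_0$, then $\cA^\alpha_q=\cL^{\tau,q}$, and this space contains no nonzero entire function.
\item[(iv)] There is $h_0=h_0(\sigma,r,n,p,\alpha)>0$ such that $\cL^{\tau,q}=\cA^\alpha_q=\cB^{\tau,q}$ for all $h\le h_0$.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{itemize}
\item\textbf{Proof of (i).}
Let $f=Tc$. We group the coefficients by size into blocks of $2^j$ terms and apply \eqref{eq:s3} to each block. This shows that the series converges in $L^p$ and that
\[
E_{2^k-1}(f)\le C\sum_{j\ge k}2^{j/p}c^*_{2^j}.
\]
The discrete Hardy inequality gives the first embedding.

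Now let $f\in\cA^\alpha_q$ and $\epsilon_j:=E_{2^j-1}(f)+2^{-2j\alpha}\|f\|_{L^p}$, so that $\|(2^{j\alpha}\epsilon_j)\|_{\ell^q}\le C\|f\|_{\cA^\alpha_q}$. Choose $f_j$ with fewer than $2^j$ terms and $\|f-f_j\|_{L^p}\le\epsilon_j$. Then $f_0=0$ and $f_{j+1}-f_j=Tc^j$, where $c^j$ has at most $2^{j+2}$ nonzero entries. For each $\rho\le\tau_0$, Theorem~\ref{th:bern} gives
\begin{equation}\label{eq:cj}
\|c^j\|_{\ell^\rho}\le C2^{j/\rho}t_j,\qquad t_j:=2^{-j/p}\epsilon_j.
\end{equation}
Fix $\rho<\min\{\tau,\tau_0\}$. By Lemma~\ref{le:matrix}, the same bound holds for $WTc^j$. By \eqref{eq:weak}, also $\|WTc^j\|_{p,\infty}\le C2^{j/p}t_j$. Since $Wf=\sum_jWTc^j$ and $2^{j/\tau}t_j=2^{j\alpha}\epsilon_j$, Theorem~\ref{th:interp}(a) gives the second embedding.

\item\textbf{Proof of (ii).}
We apply Theorem~\ref{th:interp}(b) with $Y=\cL^\rho$ and with $X$ the closed span of $\cF_h$ in $L^p$. The Jackson inequality follows from (i), and the Bernstein inequality from Theorem~\ref{th:bern}. Both spaces in (ii) are contained in $X$, so $X$ may be replaced by $L^p$.

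\item\textbf{Proof of (iii).}
We use \eqref{eq:cj} for one exponent below $\tau$ and for the exponent $\tau_0$. The series $c=\sum_jc^j$ converges in $\ell^{\tau_0}$, so $f=Tc$. Theorem~\ref{th:interp}(a) gives $\|c\|_{\tau,q}\le C\|f\|_{\cA^\alpha_q}$.

Suppose that $f$ is entire and $c_\lambda\ne0$. We move $\lambda$ to $o$ by a translation and a dilation. By Lemma~\ref{le:far}, the terms with $|\mu|>R$ are bounded by $C|c_\mu|$ on $B_\C(D)$, so their sum is holomorphic there. Hence the output of the configuration $(c_\mu a_\mu^{2\gamma})_{|\mu|\le R}$ extends holomorphically to $B_\C(D)$. Theorem~\ref{th:unique} gives $c_o=0$, a contradiction.

\item\textbf{Proof of (iv).}
It remains to show $\cB^{\tau,q}\subseteq\cL^{\tau,q}$. We use a perturbation argument as in \cite{FJ90,KP02}. The Fourier transform $\hat\psi$ is entire, radial and not identically zero, so it has no zeros in a punctured neighborhood of $0$ in $\R^n$. Choose $a_0\in\kappa^\Z$ such that $\hat\psi(a_0\cdot)$ has no zeros on the support of $\hat w$, for each Meyer wavelet $w$. Then $w=G*\psi_{(0,a_0),1}$ with a real Schwartz function $G$. For $j\in\Z^n$ consider the Riemann sum
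\[
w^{h,j}:=(ha_0)^n\sum_{b\in ha_0\Z^n-j}G(b)\,\psi_{(b,a_0),1}.
\]
The gradient of $b\mapsto G(b)\psi_{(b,a_0),1}$ decreases rapidly in every Schwartz seminorm. Hence every such seminorm of $w-w^{h,j}$ is $O(h)$, uniformly in $j$.

For $I=(2^{-k}j,2^{-k})$, the function $(w^{h,j})_{I,p}$ is a series in the functions $\psi_{\lambda,p}$ with $\lambda\in\Lambda_h$ and $a_\lambda=a_0a_I$, because $2=\kappa^n$. Let $V$ be the matrix whose columns are the coefficients of these series. Its entries are bounded by $C_{h,L}A_L(\lambda,I)$ for every $L$, in the notation of Lemma~\ref{le:matrix}.

Fix $\rho_1<\tau<\rho_2<p$. By that lemma $V$ is bounded on $\ell^{\rho_1}$ and $\ell^{\rho_2}$. The columns of $\mathrm{Id}-WTV$ are the wavelet coefficients of $(w-w^{h,j})_{I,p}$. By the same lemma, applied to the wavelet indices alone, this matrix has norm $O(h)$ on both spaces. For small $h$ the Neumann series shows that $U:=V(WTV)^{-1}$ is bounded on both, and by interpolation on $\ell^{\tau,q}$. Since $W$ is injective, $f=T(UWf)$ for every $f\in\cB^{\tau,q}$.\qedhere
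\end{itemize}
\end{proof}

\begin{remark}\label{re:slope}
Part (iv) with $p=2$, $\alpha=1/2$ and $q\in\{\infty,1\}$ is \eqref{eq:new}. The substitution $x\mapsto hx$ turns $\cF_h$ for $(\sigma,r)$ into $\cF_1$ for $(\sigma(h^2\cdot),r/h)$. For the sigmoid, these systems satisfy the hypotheses of \cite{FSS21}. Parts (i)--(iii) hold for $h=1$ with every slope and every $r$.

Some restriction on $h$ in (iv) is necessary. A Meyer wavelet is entire and lies in every $\cB^{\tau,q}$, but by (iii) it does not lie in $\cA^\alpha_q$ for fixed $h$ and large $\alpha$.
\end{remark}

\begin{remark}
The first embedding in (i) uses only $|\varphi(x)|\le C(1+|x|)^{-n-1}$. It therefore holds for every activation function admitted in \cite{FSS21}. For these, every $f\in\cL^1$ satisfies $\sum_{N\ge1}N^{-1/2}E_N(f)<\infty$ in $L^2$, and hence $E_N(f)=o(N^{-1/2})$. This direction is an instance of the general theory in \cite{GN04}.
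\end{remark}

\section{Conclusion}
For activation functions of logistic type, the upper bound for circular wavelet networks has a converse in every dimension. A convergence rate always forces the corresponding smoothness on the Besov scale. On sufficiently fine lattices, the rate, the smoothness and the existence of a sparse expansion are equivalent.

The exponent $\tau_0$ and the constant in \eqref{eq:bern} come from compactness arguments and are not explicit. We have not computed $h_0$ either. In particular, for the sigmoid of slope $1$ with $h=1$ and $\alpha=1/2$ we obtain (i) and (ii), but we do not decide whether the inclusions in (i) are equalities. The converse estimate uses the poles of $\sigma$ and does not cover entire or non-analytic activation functions.

\appendix
\section{Wavelets and interpolation}\label{sec:app}
The Meyer basis \cite{Mey92} is generated by $2^n-1$ real Schwartz functions $w$, whose Fourier transforms have compact supports not containing $0$. With $I$ running through the separated set $\{(2^{-k}j,2^{-k}):k\in\Z,j\in\Z^n\}$, the functions $w_{I,p}$ form an unconditional basis of $L^p$, and $Wf=(\br{f,w_{I,p'}})_{w,I}$. By \eqref{eq:s3}, the moduli of any $N$ of these coefficients sum to at most $CN^{1/p'}\|f\|_{L^p}$. Hence
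\begin{equation}\label{eq:weak}
\|Wf\|_{p,\infty}\le C\|f\|_{L^p}.
\end{equation}
The next lemma is a version of the almost diagonal estimates of \cite{FJ90}.

\begin{lemma}\label{le:matrix}
Let $A_L(\lambda,\mu):=(a_\mu/a_\lambda)^{n/p'}d(\lambda,\mu)^{-L}$. For every $L$ there is a continuous seminorm $\|\cdot\|_{(L)}$ on the Schwartz space with
\[
|\br{\theta_{\mu,p},w_{I,p'}}|\le\|\theta\|_{(L)}A_L(I,\mu).
\]
If $0<\rho<p$ and $L$ is large, the matrix $A_L$, indexed by two separated sets, is bounded on $\ell^\rho$.
\end{lemma}
\begin{proof}
If $a_\mu\le a_I$, the estimate follows from the decay of both functions. If $a_\mu>a_I$, Taylor expansion of $\theta$ and the vanishing moments of $w$ give the bound $(a_I/a_\mu)^L(1+|b_\mu-b_I|/a_\mu)^{-L}\asymp d(I,\mu)^{-L}$, up to a seminorm of $\theta$.

For $\rho\le1$, boundedness follows from $\sum_\lambda A_L(\lambda,\mu)^\rho\le C$, which is \eqref{eq:s2}. For $1<\rho<p$ we can write $n/p'=\beta_1/\rho+\beta_2/\rho'$ with $\beta_1>0$ and $\beta_2>n$. Then $A_L=H_1^{1/\rho}H_2^{1/\rho'}$ with $H_i=(a_\mu/a_\lambda)^{\beta_i}d(\lambda,\mu)^{-L}$. The sums $\sum_\lambda H_1$ and $\sum_\mu H_2$ are bounded by \eqref{eq:s2} and \eqref{eq:s1}, and H\"older's inequality completes the proof.
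\end{proof}

\begin{theorem}[{\cite[Sections 3.11 and 5.3]{BL76}, \cite[Chapter 7]{DL93}}]\label{th:interp}
Let $0<q\le\infty$.
\begin{enumerate}
\item[(a)] Let $0<\rho_1<\tau<\rho_2<\infty$. A linear operator which is bounded on $\ell^{\rho_1}$ and $\ell^{\rho_2}$ is bounded on $\ell^{\tau,q}$. If $\|y^j\|_{\rho_i,\infty}\le2^{j/\rho_i}t_j$ for $i=1,2$ and $j\ge0$, then
\[
\Big\|\sum_jy^j\Big\|_{\tau,q}\le C\|(2^{j/\tau}t_j)\|_{\ell^q}.
\]
\item[(b)] Let $Y$ be a quasi-normed space continuously embedded in a Banach space $X$, and consider $N$-term approximation from a subset of $Y$ with dense span in $X$. Suppose that $E_N(f)\le CN^{-\beta}\|f\|_Y$ for $f\in Y$, and that $\|g\|_Y\le CN^\beta\|g\|_X$ for all $N$-term combinations $g$. Then $\cA^\alpha_q=(X,Y)_{\alpha/\beta,q}$ for $0<\alpha<\beta$.
\end{enumerate}
\end{theorem}

\end{document}
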